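# Semiparametric Recovery of Disease Progression Between Scheduled Visits in Functional Multistate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohort studies of Alzheimer's disease follow a visit protocol, which leaves periods in which nobody is examined. We ask what the functional multistate model of Qi, Kang and Gu (2026) can reveal about such a period. Besides their total increments, the two cumulative baseline intensities affect the data only through the curve obtained by plotting one against the other. We show that transition-specific covariate effects identify this curve. A single continuous risk factor acting in the same direction on both transitions suffices if and only if its two effects differ. With Gaussian imaging covariates, the minimax rate for a curve with $s$ derivatives is $(\log n)^{-s}$, with or without a shared random effect. Nevertheless, proportionality of the baselines between visits, which every piecewise-constant analysis assumes, can be tested at the minimax separation rate $n^{-1/4}$ for every $s$. Both rates are attained with all regression coefficients and the random-effect variance unknown.

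## 1. Introduction

Progression from normal cognition (CN) through mild cognitive impairment (MCI) to Alzheimer's disease (AD) is recorded only at clinical visits. Qi, Kang and Gu (2026) analyze such records with a proportional intensity model that has transition-specific imaging effects, unspecified baselines and a shared Gaussian random effect. Their theory, like that of Gu et al. (2024), assumes that the examination times fill out the study period. A protocol does the opposite: it concentrates visits at a few dates and leaves the intervals between them unobserved.

Existing methods fill these intervals by convention. Intensities are taken to be constant or piecewise constant (Kalbfleisch and Lawless, 1985; Jackson, 2011), constant after a common time change (Hubbard et al., 2008), or concentrated at the visits (Gu et al., 2024; Gomon and Putter, 2024). Kendall et al. (2022) illustrate the bias that piecewise constancy can cause, and Gomon and Putter report that nonparametric estimates fail under a nearly fixed schedule. Grouped competing risks data raise the same issue (Han and Hausman, 1990). There, An (2004) argues that nonparametric baselines are unidentified and that a functional form must be assumed. The positive identification results of Heckman and Honoré (1989) and Abbring and van den Berg (2003) use exact durations, while that of Brinch (2011) concerns a single event.

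We show that only a common clock has to be supplied by convention. The relative timing of the two intensities can be learned from the states at the two ends of the interval. To our knowledge, no identification theorem or optimal rate has been available for this problem. First, we give an exact identification criterion for one covariate with effects of the same sign. Second, we determine the minimax estimation rate. Third, we show that proportional baselines are an extreme point of the model, so that they can be tested at a polynomial rate although the alternatives can only be estimated at a logarithmic one.

## 2. Motivation

Qi et al. report three pairs of adjacent visits at which a participant moved from CN to AD. Such records depend on the order in which risk accumulates. Suppose a participant's cumulative intensities over the interval are both one. If all CN-to-MCI risk precedes all MCI-to-AD risk, the probability of this record is $(1-e^{-1})^2\approx0.40$. It is $1-2e^{-1}\approx0.26$ under constant intensities, and zero if the order is reversed.

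For one participant this is a single number. However, their exploratory analysis suggests that ventricular morphology acts differently on the two transitions. Different images then weight the early and late parts of the interval differently. Three records are too few for an analysis, and our aim is to determine how much information records of this kind contain.

## 3. Methods

### 3.1 Model setup

Let states 1, 2 and 3 denote CN, MCI and AD. Given baseline covariates $X\in\mathbb R^d$, an image $M\in L_2(\mathcal V)$ and a random effect $b$, the process is Markov with intensities
$$
h_{jj'}(t)\exp\{\gamma_{jj'}^{\mathsf T}X+\langle\beta_{jj'},M\rangle+b\},\qquad (j,j')\in\{(1,2),(2,3)\}.
$$
The baselines are continuous and positive, with integrals $H_{jj'}$. We observe $n$ independent copies of $(W,S_0,S_1)$. Here $W=(1,X,M)$ lies in $\mathbb H=\mathbb R^{d+1}\times L_2(\mathcal V)$, and $S_0\in\{1,2\}$ and $S_1$ are the states at times $0$ and $\tau$. The random effect $b\sim N(0,v)$, $v\ge0$, is independent of $(W,S_0)$.

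Put $\alpha_1=(\log H_{12}(\tau),\gamma_{12},\beta_{12})$ and $\alpha_2=(\log H_{23}(\tau),\gamma_{23},\beta_{23})$. Define the risk scores $\eta_j=\langle\alpha_j,W\rangle$, and write $a=e^{\eta_1}$, $c=e^{\eta_2}$ and $Z=e^b$.

### 3.2 The intensity curve

Define the increasing bijection $G$ of $[0,1]$ by
$$
G\{H_{12}(t)/H_{12}(\tau)\}=H_{23}(t)/H_{23}(\tau),\qquad 0\le t\le\tau .
$$
The baselines are proportional on $[0,\tau]$ exactly when $G$ is the identity, written $\mathrm{id}$. Let
$$
\Omega_G=\{(u,y):0<u<1,\ 0<y<1-G(u)\},\qquad K_l(t)=E(Z^le^{-Zt}),\qquad Q_v(t)=K_0(e^t).
$$
Given $b$, the first transition occurs at normalized cumulative intensity $u$ with density $Zae^{-Zau}$. The second follows by time $\tau$ with probability $1-\exp[-Zc\{1-G(u)\}]$. Hence the probabilities $p_{jj'}=\Pr(S_1=j'\mid S_0=j,W)$ are determined by
$$
p_{11}=Q_v(\eta_1),\qquad p_{22}=Q_v(\eta_2),\qquad p_{13}=P_{G,v}(\eta):=ac\iint_{\Omega_G}K_2(au+cy)\,du\,dy. \tag{1}
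$$
The model parameter is therefore $\theta=(\alpha_1,\alpha_2,v,G)$. A common time change of the baselines that fixes $0$ and $\tau$ leaves $\theta$ unchanged and cannot be detected.

### 3.3 An inequality for proportional baselines

Tilting a normal distribution shifts its mean, so
$$
K_l(t)=\nu_lK_0(e^{lv}t),\qquad \nu_l=EZ^l=e^{l^2v/2}. \tag{2}
$$
Let $\partial_j=\partial/\partial\eta_j$ and
$$
\mathcal AP(\eta)=e^{-\eta_1}(1-\partial_1)P(\eta)+e^{-\eta_2}(1-\partial_2)P(\eta)-e^{v/2}P(\eta_1+v,\eta_2+v).
$$
By (1) and (2), $\mathcal AP_{G,v}=ac\iint_{\Omega_G}(u+y-1)K_3(au+cy)\,du\,dy$. The integrand is negative on $\Omega_{\mathrm{id}}$ and positive outside its closure. Writing $\|\cdot\|$ for the norm of $L_2[0,1]$, we obtain, at every $\eta$,
$$
\mathcal AP_{G,v}(\eta)-\mathcal AP_{\mathrm{id},v}(\eta)\ \ge\ \tfrac12\,ac\,K_3(a+c)\,\|G-\mathrm{id}\|^2. \tag{3}
$$
Thus every departure from proportionality moves the same linear functional of the transition probabilities in the same direction.

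### 3.4 Minimum distance estimation and testing

Fix an integer $s\ge1$ and a constant $B\ge2$. Let $\mathcal G_s$ consist of the curves $G\in C^s[0,1]$ with $G'\ge1/B$ and $|G^{(l)}|\le B$ for $1\le l\le s$. Let $\Theta$ consist of the parameters with $\|\alpha_j\|_{\mathbb H}\le B$, $0\le v\le B$ and $G\in\mathcal G_s$.

We use conditional moment restrictions in the manner of Bierens (1982). Put $m=d+2$. Let $\mathcal T$ be the class of functions $g(\Pi W)$, where $\Pi:\mathbb H\to\mathbb R^m$ is linear with norm at most one, and $g$ and its partial derivatives up to order $m+4$ are bounded in absolute value by $1+|x|$. With $\mathbb P_n$ the empirical mean, define
$$
D_n(\tilde\theta)=\max_{jj'\in\{11,22,13\}}\ \sup_{h\in\mathcal T}\Big|\mathbb P_n\big[h(W)\,1(S_0=j)\{1(S_1=j')-p_{jj'}(W;\tilde\theta)\}\big]\Big|.
$$
Let $\hat\theta$ minimize $D_n$ to within $1/n$ over a countable dense subset of $\Theta$, and let $\hat G$ be its curve.

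For $k\ge1$, let $\mathcal N_k$ be the set of polynomials of degree at most $k$ in $\mathcal G_s$. To test $G\in\mathcal N_k$, we use
$$
T_n=\inf\{D_n(\tilde\theta):\tilde\theta\in\Theta,\ \tilde G\in\mathcal N_k\}.
$$
The case $k=1$ is the hypothesis of proportional baselines.

## 4. Asymptotic theory

The first theorem requires neither Gaussian covariates nor membership in $\Theta$.

**Theorem 1.** *Suppose that $0<\Pr(S_0=1\mid W)<1$ almost surely.*

*(a) Suppose the support of $W$ contains a line segment along which $\eta_1$ is nonconstant and $\eta_2=\rho\eta_1+\mathrm{const}$, with $\rho>0$ and $\rho\ne1$. Then the law of $(W,S_0,S_1)$ determines $v$, $G$ and, almost surely, $\eta_1$ and $\eta_2$.*

*(b) If $\eta_1-\eta_2$ is almost surely constant, there are two different smooth curves that give the same law.*

For one covariate ranging over an interval, with $\gamma_{12}\gamma_{23}>0$, the model therefore identifies $G$ if and only if $\gamma_{12}\ne\gamma_{23}$. Part (a) is not a consequence of uniqueness of Laplace transforms, because the bivariate transform in (1) is known only along one arc. For rational $\rho$, the proof uses the fact that $\Omega_G$ lies under a monotone graph.

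The rates are established under Conditions 1 and 2 of Section S.1. These require a Gaussian image and two imaging scores that are not collinear. Let $\Theta^*\subset\Theta$ be the set of parameters satisfying Condition 2.

**Theorem 2.** *Under Conditions 1 and 2, there is a constant $C$ such that, for large $n$,*
$$
C^{-1}(\log n)^{-s}\le\inf_{\bar G}\sup_{\theta\in\Theta^*}E\|\bar G-G\|\le\sup_{\theta\in\Theta^*}E\|\hat G-G\|\le C(\log n)^{-s},
$$
*where the infimum is over all estimators.*

The random effect does not slow the rate, although it adds a Gaussian convolution to the problem. Being shared, it moves points only along rays from the origin, and each ray crosses the curved boundary of $\Omega_G$ once. Logarithmic rates are familiar in recovering shapes from moments (Goldenshluger and Spokoiny, 2004; see Kousholt and Schulte, 2016, for stability bounds). Here the moments are not observed, and both the kernel and its arguments are unknown.

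**Theorem 3.** *Assume Conditions 1 and 2, fix $k\ge1$ and $\varepsilon\in(0,1)$, and put $\delta(G)=\inf_{G_0\in\mathcal N_k}\|G-G_0\|$. There are positive constants $C,A_1,A_2,A_3$ such that the following hold over $\Theta^*$ for large $n$.*

*(a) If $G\in\mathcal N_k$, then $E\|\hat G-G\|^2\le Cn^{-1/2}$.*

*(b) The test that rejects when $T_n>A_1n^{-1/2}$ has level at most $\varepsilon$. Its power is at least $1-\varepsilon$ whenever $\delta(G)\ge A_2n^{-1/4}$.*

*(c) For every test of $G\in\mathcal N_k$ against $\delta(G)\ge A_3n^{-1/4}$, the two maximal error probabilities sum to at least $1-\varepsilon$.*

One estimator thus attains the rate $(\log n)^{-s}$ globally and $n^{-1/4}$ at every polynomial curve. The sign argument behind (3) and Theorem 3 is the classical one showing that finitely many moments determine a polynomial sublevel set; see Lasserre and Putinar (2014). Identity (2) makes it available under a Gaussian random effect.

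The lower bounds in Theorems 2 and 3 hold for every covariate distribution. They remain valid if $\alpha_1$, $\alpha_2$ and all the random effects are known and the process is observed continuously after $\tau$. The upper bounds use two visits only, so they also apply when there are further visits before $\tau$. All proofs are in the Supplementary Material.

## 5. Discussion

Transition-specific effects make the relative timing of two intensities identifiable in a period without visits. Recovering that timing in detail is intrinsically slow. Checking the usual assumption about it is much easier, and (3) shows which feature of the data to examine.

Several limitations remain. The estimator and test establish the rates but are not designed for computation, and the threshold $A_1$ depends on the covariate distribution. We have made no numerical study. The upper bounds use a Gaussian image and the independence in Condition 1. Theorem 1 does not settle the case of a single covariate whose effects have opposite signs, or one of whose effects is zero. The rate under transition-specific random effects is also left open.

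---

# Supplementary Material: Theoretical Proofs

## S.1 Conditions

**Condition 1.** The vector $X$ is bounded with nonsingular covariance matrix, $M$ is a centered Gaussian element of $L_2(\mathcal V)$, and $0<\Pr(S_0=1)<1$. The variables $X$, $M$ and $S_0$ are independent.

**Condition 2.** The true parameter lies in $\Theta$, and the covariance matrix of $\zeta=(\langle\beta_{12},M\rangle,\langle\beta_{23},M\rangle)$ has smallest eigenvalue at least $1/B$.

Condition 1 describes the covariates and initial states in the simulations of Qi et al. We assume that $\Theta^*$ is nonempty. No eigenvalue spacing or smoothness of $\beta_{jj'}$ is needed.

The constant $C$ and the constants in $\lesssim$ and $\gtrsim$ depend only on $s$, $k$, $B$ and the law of $(W,S_0)$. For two parameters $\theta$ and $\tilde\theta$, put
$$
f=1_{\Omega_G}-1_{\Omega_{\tilde G}},\qquad F(a,c)=\iint f(u,y)K_2(au+cy)\,du\,dy,\qquad \Delta(\eta)=P_{G,v}(\eta)-P_{\tilde G,v}(\eta).
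$$
Then $\Delta=acF$. The population version of $D_n(\tilde\theta)$ is
$$
D=D(\theta,\tilde\theta)=\max_{jj'}\sup_{h\in\mathcal T}\Pr(S_0=j)\,\big|E[h(W)\{p_{jj'}(W;\theta)-p_{jj'}(W;\tilde\theta)\}]\big|.
$$

## S.2 Lemmas

Let $\mathcal E_1,\mathcal E_2$ be independent standard exponential variables, independent of $b$. Then
$$
Q_v(t)=\Pr(\log\mathcal E_1-b>t),\qquad P_{G,v}(\eta)=\Pr\{(\mathcal E_1e^{-\eta_1-b},\mathcal E_2e^{-\eta_2-b})\in\Omega_G\}.
$$
Every derivative of the density of $\log\mathcal E_1$ is integrable. Hence $Q_v$ and $P_{G,v}$ have derivatives of each order bounded uniformly in $(G,v)$. Both functions are real analytic, $Q_v'<0$, and
$$
\partial_vQ_v=\tfrac12Q_v'',\qquad \partial_vP_{G,v}=\tfrac12(\partial_1+\partial_2)^2P_{G,v}.
$$

**Lemma 1.** *(a) If $Q_{\tilde v}(\mu+lt)=Q_v(t)$ on an interval, then $l=1$, $\mu=0$ and $\tilde v=v$. (b) The function $Q_v''/Q_v'$ is not affine.*

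*Proof.* In (a), analyticity extends the identity to $\mathbb R$, and $l>0$. Thus $\log\mathcal E_1-\tilde b$ has the law of $\mu+l(\log\mathcal E_1-b)$. The third cumulant of $\log\mathcal E_1$ is nonzero, which forces $l=1$. Variances and means give the rest. If (b) failed, $\log\mathcal E_1-b$ would be normal, although its third cumulant is nonzero. ∎

**Lemma 2.** *Under Condition 1, $U_n=\sup_{\tilde\theta\in\Theta}|D_n(\tilde\theta)-D(\theta,\tilde\theta)|$ satisfies $EU_n\lesssim n^{-1/2}$.*

*Proof.* Put $r=m+2$. Up to a constant factor, each function $h$ or $hp_{jj'}(\cdot;\tilde\theta)$ has the form $g(\Pi W)$. Here $\Pi:\mathbb H\to\mathbb R^r$ has norm at most one, and the derivatives of $g$ up to order $r+2$ are bounded by $1+|x|$. It suffices to bound the expected supremum of $|(\mathbb P_n-E)\xi g(\Pi W)|$ for a fixed indicator $\xi$.

The derivatives of $g(x)(1+|x|^2)^{-r}$ up to order $r+2$ have bounded $L_1$ norms. Its Fourier transform is therefore at most $C(1+|\omega|)^{-r-2}$ in modulus. By inversion, the supremum is at most $C\int(1+|\omega|)^{-r-2}V_n(\omega)\,d\omega$, where
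$$
V_n(\omega)=\sup_\Pi\big|(\mathbb P_n-E)\,\xi\,(1+|\Pi W|^2)^re^{\mathrm i\omega^{\mathsf T}\Pi W}\big|.
$$
Treat real and imaginary parts separately, symmetrize with Gaussian multipliers, and subtract the value at $\Pi=0$, which contributes $O(n^{-1/2})$. The $i$th summand is Lipschitz in $\Pi W_i$ with constant $L_i=C(1+|\omega|)(1+\|W_i\|_{\mathbb H})^{2r}$.

The Sudakov–Fernique inequality compares the symmetrized process with $n^{-1}\sum_iL_i\mathbf g_i^{\mathsf T}\Pi W_i$, where the $\mathbf g_i$ are standard normal in $\mathbb R^r$. The conditional expected supremum of the latter is at most $rn^{-1}(\sum_iL_i^2\|W_i\|_{\mathbb H}^2)^{1/2}$. All moments of $\|W\|_{\mathbb H}$ are finite, so $EV_n(\omega)\lesssim(1+|\omega|)n^{-1/2}$. Integrating over $\omega$ completes the proof. ∎

The next lemma removes the nuisance parameters with an error linear in $D$.

**Lemma 3.** *Assume Condition 1, and let $\theta\in\Theta^*$ and $\tilde\theta\in\Theta$. If $g$ and its derivatives up to order $m+4$ are bounded by one on $\mathbb R^2$, then $|E\{g(\eta)\Delta(\eta)\}|\lesssim D$.*

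*Proof.* Gaussian regression on $\zeta$ gives
$$
\eta_j=\vartheta_j^{\mathsf T}(1,X,\zeta),\qquad \tilde\eta_j=\tilde\vartheta_j^{\mathsf T}(1,X,\zeta)+e_j.
$$
The vector $(e_1,e_2)$ is centered normal and independent of $(X,\zeta)$. By Condition 2, the coefficients are bounded and $e_j$ is a linear functional of $W$ with bounded norm. Put $v_j=Ee_j^2$ and $\Delta_j=Q_{\tilde v}(\tilde\eta_j)-Q_v(\eta_j)$.

*Step 1.* Since $e_j\in C\mathcal T$, Gaussian integration by parts gives
$$
D\gtrsim|E(e_j\Delta_j)|=v_j\,|EQ_{\tilde v}'(\tilde\eta_j)|\gtrsim v_j.
$$
The last step holds because $\tilde\eta_j$ is uniformly tight and $-Q'_{\tilde v}(t)$ is positive and jointly continuous.

*Step 2.* Put $\delta_j=|\tilde\vartheta_j-\vartheta_j|+|\tilde v+v_j-v|$ and
$$
g_j(X,\zeta)=E(\Delta_j\mid X,\zeta)=Q_{\tilde v+v_j}\{\tilde\vartheta_j^{\mathsf T}(1,X,\zeta)\}-Q_v\{\vartheta_j^{\mathsf T}(1,X,\zeta)\}.
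$$
Differentiating along the segment between the two parameters shows that $g_j\in C\delta_j\mathcal T$. Hence $Eg_j^2=E(g_j\Delta_j)\lesssim\delta_jD$.

We claim that $Eg_j^2\gtrsim\delta_j^2$, which gives $\delta_j\lesssim D$. Take $j=1$; the other case is the same. The density of $\zeta$ is at least a constant times that of $N(0,B^{-1}I)$, so we may use this fixed law. If the claim fails, there are convergent sequences of the two parameters along which $Eg_1^2/\delta_1^2\to0$. Recall that $\eta_1$ is $\zeta_1$ plus an affine function of $X$.

Suppose the two limits differ. The limit of $g_1$ vanishes for all $\zeta$ and almost every $X$. The coefficient of $\zeta_2$ must then be zero. Lemma 1(a) and the nonsingular covariance of $X$ force the limits to agree, a contradiction.

Suppose the limits agree. Along a subsequence, $g_1/\delta_1$ converges pointwise to
$$
\dot\vartheta^{\mathsf T}(1,X,\zeta)\,Q_v'(\eta_1)+\tfrac12\dot v\,Q_v''(\eta_1),\qquad(\dot\vartheta,\dot v)\ne0 .
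$$
This function vanishes by Fatou's lemma. Lemma 1(b) gives $\dot v=0$, and then $\dot\vartheta=0$, again a contradiction.

*Step 3.* Expand $P_{\tilde G,\tilde v}(\tilde\eta)$ to second order in $(e_1,e_2)$. The linear term has conditional mean zero. By Steps 1 and 2,
$$
\big|E\{P_{\tilde G,\tilde v}(\tilde\eta)\mid X,\zeta\}-P_{\tilde G,v}(\eta)\big|\lesssim D(1+|\zeta|).
$$
Since $g(\eta)\in C\mathcal T$, we also have $|E[g(\eta)\{P_{G,v}(\eta)-P_{\tilde G,\tilde v}(\tilde\eta)\}]|\lesssim D$. The two bounds prove the lemma. ∎

We also need an elementary form of propagation of smallness.

**Lemma 4.** *Let $h(z)=\sum_{i,j\ge0}h_{ij}z_1^iz_2^j$ with $|h_{ij}|\le1$. If the $L_2$ norm of $h$ on $[-1/12,1/12]^2$ is at most $\delta>0$, then $|h_{ij}|\lesssim12^{i+j}\delta^{1/4}$.*

*Proof.* We may assume $\delta\le1$. Choose $N\ge1$ with $12^{-N}<\delta\le12^{1-N}$. The bound is trivial if $\max(i,j)\ge N$.

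Let $p$ be the part of the series with $i,j<N$. Its $L_2$ norm on the square is $\lesssim\delta$. By Laplace's integral formula, the Legendre polynomial of degree $l$ is bounded by $(1+\sqrt2)^l$ on the complex unit disc. Expanding $p$ in products of rescaled Legendre polynomials gives, for $|z_1|,|z_2|\le1/12$,
$$
|p(z)|\lesssim N(1+\sqrt2)^{2N}\delta\lesssim6^N\delta\le12\cdot2^{-N}\le12\,\delta^{1/4}.
$$
Cauchy's estimate finishes the proof. ∎

**Lemma 5.** *Assume Condition 1, and let $\theta\in\Theta^*$ and $\tilde\theta\in\Theta$.*

*(a) $\|G-\tilde G\|\lesssim\{\log(e+1/D)\}^{-s}$.*

*(b) If $G$ or $\tilde G$ belongs to $\mathcal N_k$, then $\|G-\tilde G\|^2\lesssim D$.*

*Proof of (a). Step 1: radial coordinates.* Put $r=u+y$ and $\phi=u/r$, so that $du\,dy=r\,dr\,d\phi$. Along the graph $y=1-G(u)$, we have $1/B\le r\le2$ and
$$
\frac{d\phi}{du}=\frac{1-G(u)+uG'(u)}{r^2}\ge\frac1{4B}.
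$$
Thus $\Omega_G=\{r<R_G(\phi)\}$, where $R_G$ has $s$ uniformly bounded derivatives on $[0,1]$.

The two boundary points on the ray $\phi$ differ in each coordinate by at most $|R_G(\phi)-R_{\tilde G}(\phi)|$. Since $\tilde G$ is Lipschitz, a change of variables gives
$$
\|G-\tilde G\|\lesssim\|R_G-R_{\tilde G}\|. \tag{S1}
$$

*Step 2: small Taylor coefficients.* For $\lambda>0$, the function $h_\lambda(z)=\lambda^2F\{\lambda(1-z_1),\lambda(1-z_2)\}$ has Taylor coefficients
$$
h_{ij}(\lambda)=\iint f(u,y)\,\frac{u^iy^j}{i!\,j!}\,E\{(Z\lambda)^{i+j+2}e^{-Z\lambda(u+y)}\}\,du\,dy.
$$
The kernel is a probability density on the positive quadrant, so $|h_{ij}(\lambda)|\le1$.

Let $J\ge1$ be an integer. Let $\chi$ be a fixed smooth, compactly supported function with $0\le\chi\le1$, to be specified below. Suppose $\log(\lambda/J)$ lies in its support. For $z\in[-1/12,1/12]^2$, the corresponding scores satisfy $|\eta|\le C+2\log J$. The density of $\eta$ at such points is $\gtrsim e^{-C\log^2(J+1)}\gtrsim e^{-J}$.

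Lemma 3, with $g$ a constant multiple of $\Delta$, gives $E\Delta(\eta)^2\lesssim D$. The $L_2$ norm of $h_\lambda$ on the square is therefore $\lesssim(e^JD)^{1/2}$. By Lemma 4,
$$
|h_{i,J-i}(\lambda)|\lesssim12^Je^{J/8}D^{1/8},\qquad0\le i\le J. \tag{S2}
$$

*Step 3: angular moments.* Let $\Gamma$ be an independent gamma variable with shape $J+2$ and unit scale. Define $\Psi$, with $\Psi(1)=0$, by
$$
r\Psi'(r)=E\chi\{\log(\Gamma/J)-b-\log r\}.
$$
The variables $\log(\Gamma/J)-b$ are tight uniformly in $J\ge1$ and $v\le B$. Choose $\chi=1$ on a sufficiently long interval. Then $\Psi'\gtrsim1$ on $[1/B,2]$, and the derivatives of $\Psi$ up to order $s$ are bounded there, uniformly in $J$ and $v$. Consequently,
$$
\Lambda=\Psi\circ R_G-\Psi\circ R_{\tilde G}
$$
has $s$ bounded derivatives and satisfies $|\Lambda|\gtrsim|R_G-R_{\tilde G}|$.

Let $\mathcal B_i(\phi)=\binom Ji\phi^i(1-\phi)^{J-i}$. In radial coordinates,
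$$
h_{i,J-i}(\lambda)=(J+1)\int_0^1\mathcal B_i(\phi)\int_{R_{\tilde G}(\phi)}^{R_G(\phi)}E\left\{\frac{(Z\lambda r)^{J+2}e^{-Z\lambda r}}{(J+1)!}\right\}\frac{dr}r\,d\phi .
$$
Integrate against $\chi\{\log(\lambda/J)\}\,d\lambda/\lambda$ and substitute $x=Z\lambda r$. This gives
$$
\int_0^\infty h_{i,J-i}(\lambda)\,\chi\{\log(\lambda/J)\}\frac{d\lambda}\lambda=(J+1)\int_0^1\mathcal B_i(\phi)\Lambda(\phi)\,d\phi. \tag{S3}
$$
The function $\Lambda$ is the same for every $i$, and the $\mathcal B_i$ span all polynomials of degree at most $J$.

*Step 4: approximation.* The shifted Legendre polynomial of degree $l\le J$ has coefficients $\pm\binom li$ in the Bernstein basis of degree $l$. Degree elevation takes convex combinations, so its coefficients in the basis $(\mathcal B_i)$ are bounded by $2^J$.

By (S2) and (S3), the orthogonal projection of $\Lambda$ on polynomials of degree at most $J$ has norm
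$$
\lesssim(J+1)\,24^Je^{J/8}D^{1/8}\lesssim e^{4J}D^{1/8}.
$$
A function with $s$ bounded derivatives is within $CJ^{-s}$ of such a polynomial, by Jackson's approximation theorem. With (S1), this yields
$$
\|G-\tilde G\|\lesssim J^{-s}+e^{4J}D^{1/8}.
$$
For $0<D\le e^{-64}$, take $J=\lfloor\log(1/D)/64\rfloor$. For $D=0$, let $J\to\infty$. For larger $D$ the claim is trivial.

*Proof of (b).* Let $G_0$ be whichever curve belongs to $\mathcal N_k$, and put
$$
q(u,y)=y-1+G_0(u)=\sum q_{ij}u^iy^j .
$$
The coefficients are bounded. The product $fq$ has constant sign, and $|\iint fq|=\|G-\tilde G\|^2/2$. By (2), with $l=i+j$,
$$
\iint fq\,K_0(au+cy)\,du\,dy=\sum_{i,j}\frac{(-1)^lq_{ij}}{\nu_{l+2}}\,(\partial_a^i\partial_c^jF)\big(e^{-(l+2)v}a,\ e^{-(l+2)v}c\big).
$$
For $(a,c)\in[1,2]^2$, the left side has constant sign and modulus at least $K_0(4)\|G-\tilde G\|^2/2$.

Integrate against a fixed smooth probability density supported in this square, integrate by parts, and change variables to $\eta$. We obtain
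$$
\|G-\tilde G\|^2\lesssim\Big|\int\omega(\eta)\Delta(\eta)\,d\eta\Big|,
$$
where $\omega$ is supported in a fixed compact set and has uniformly bounded derivatives of each order. The density $p_\eta$ of $\eta$ is a Gaussian mixture. It is uniformly smooth and bounded below on this set. Apply Lemma 3 to a constant multiple of $\omega/p_\eta$. ∎

## S.3 Proof of Theorem 1

*Step 1: reduction to an arc.* Suppose $\theta$ and $\tilde\theta$ give the same law. By continuity, their transition probabilities agree on the support of $W$. Lemma 1(a), applied to $p_{11}$ along the segment, gives $\tilde v=v$. Since $Q_v$ is strictly monotone, the risk scores agree on the support. By analyticity, there is a $\kappa>0$ such that
$$
F(a,\kappa a^\rho)=0\qquad\text{for all }a>0. \tag{S4}
$$
Put $w=1-G$ and $\tilde w=1-\tilde G$. These are decreasing $C^1$ bijections of $[0,1]$ with nonvanishing derivatives. Interchanging $(u,a)$ with $(y,c)$ replaces them by their inverses and $\rho$ by $1/\rho$. We may therefore assume $0<\rho<1$.

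*Step 2: irrational $\rho$.* Let $\mu_{ij}=\iint fu^iy^j\,du\,dy$. Each derivative of $K_2$ is bounded on $[0,\infty)$. Taylor's theorem gives the asymptotic expansion
$$
F(a,\kappa a^\rho)\sim\sum_{i,j\ge0}\frac{(-1)^{i+j}\nu_{i+j+2}\,\kappa^j\mu_{ij}}{i!\,j!}\,a^{i+\rho j},\qquad a\downarrow0 .
$$
By (S4), the total coefficient of each power vanishes. Also,
$$
\mu_{0j}=\int_0^1y^jf_0(y)\,dy,\qquad f_0=w^{-1}-\tilde w^{-1}.
$$
If $\rho$ is irrational, the exponents are distinct. Then $\mu_{0j}=0$ for every $j$, so $f_0=0$ and $G=\tilde G$.

*Step 3: rational $\rho$ and $v>0$.* Write $\rho=p/q$ in lowest terms, with $p<q$. Suppose $f_0\ne0$, and let $y_*=\sup\{y:f_0(y)\ne0\}>0$. Then $f$ vanishes for $y>y_*$, so $|\mu_{ij}|\le y_*^j$.

The index pairs contributing to $a^{\rho j}$ are $(lp,j-lq)$ for $0\le l\le j/q$. For these $l$, we have $\nu_{j+2-l(q-p)}/\nu_{j+2}\le e^{-vlj/2}$. Isolating the term $l=0$ gives
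$$
|\mu_{0j}|\le y_*^j\sum_{l\ge1}\big\{(j/(\kappa y_*))^q\,e^{-vj/2}\big\}^l\le(y_*e^{-v/4})^j
$$
for all large $j$.

The Cauchy transform $\int f_0(y)(z-y)^{-1}dy=\sum_j\mu_{0j}z^{-j-1}$ therefore extends analytically to $|z|>y_*e^{-v/4}$. By Stieltjes inversion, $f_0$ vanishes on $(y_*e^{-v/4},1)$; this is the theorem on bounded moments (Mikusiński, 1951). This contradicts the definition of $y_*$.

*Step 4: rational $\rho$ and $v=0$.* We borrow the device of Bennewitz (2001) of representing one entire function by integrals on either side of a point. Set $a=z^q$ and integrate out $y$ in (S4). For $z>0$, and hence for all complex $z$,
$$
\int_0^1e^{-z^qu}\{e^{-\kappa z^p\tilde w(u)}-e^{-\kappa z^pw(u)}\}\,du=0 .
$$
Fix $x\in[0,1]$ with $w(x)=\tilde w(x)$, and define
$$
\Phi(z)=\int_0^xe^{-z^q(u-x)}\big[e^{-\kappa z^p\{\tilde w(u)-w(x)\}}-e^{-\kappa z^p\{w(u)-w(x)\}}\big]\,du .
$$
Then $\Phi(z)$ also equals minus the same integral over $[x,1]$.

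Use the first representation when $\operatorname{Re}z^q<0$ and the second when $\operatorname{Re}z^q>0$. If $L$ is a Lipschitz constant for both curves, the integrand is bounded by
$$
2\exp\{-(|\operatorname{Re}z^q|-\kappa L|z|^p)\,|u-x|\}.
$$
Since $p<q$, the function $\Phi$ tends to zero along every ray from the origin except the finitely many on which $\operatorname{Re}z^q=0$.

Now $\Phi$ is entire of order at most $q$. By the Phragmén–Lindelöf theorem, it is bounded in any sector of opening less than $\pi/q$ on whose edges it is bounded. Finitely many such sectors cover the plane, so Liouville's theorem gives $\Phi\equiv0$.

Taking $z=1$ shows that $\int_0^xe^{-u}(e^{-\kappa\tilde w}-e^{-\kappa w})\,du=0$ whenever $w(x)=\tilde w(x)$. The integral thus vanishes over each component of $\{w\ne\tilde w\}$. On such a component the integrand has a strict sign, so there are no components. This proves (a).

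*Step 5: part (b).* If $c=\kappa a$, then
$$
p_{12}=E\int_0^1Za\exp[-Za\{\kappa+u-\kappa G(u)\}]\,du .
$$
This depends on $G$ only through the distribution of $u-\kappa G(u)$ for uniform $u$. Choose a smooth curve $G_0$ with positive derivative and with slope $1/\kappa$ on a short interval. Add a small, smooth, asymmetric bump supported in that interval. Reflecting the bump about the midpoint gives a different curve with the same distribution of $u-\kappa G(u)$. ∎

## S.4 Proof of Theorem 2

*Step 1: upper bound.* By the definition of $\hat\theta$,
$$
D(\theta,\hat\theta)\le2U_n+1/n. \tag{S5}
$$
Lemma 2 and Markov's inequality give $\Pr\{D(\theta,\hat\theta)>n^{-1/4}\}\lesssim n^{-1/4}$. Apply Lemma 5(a) outside this event and $\|\hat G-G\|\le1$ on it.

*Step 2: reduction for the lower bounds.* Fix $(\alpha_1,\alpha_2,v)$ and reveal $b$. Take $H_{12}$ linear on $[0,\tau]$, and use the same intensities after $\tau$ under both hypotheses. Given $(W,b,S_1)$, later observations carry no information about $G$. It is enough to compare the laws of $S_1$ given $S_0=1$ in the model with $v=0$, uniformly over $a,c>0$. Write $\lambda=a+c$.

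*Step 3: two curves with matching moments.* Let $J=\lceil3\log n\rceil$ and $N=(2s+3)(J+1)$. Define
$$
\psi(\cos t)=\sin^{2s+1}(t)\cos(Nt),\qquad0\le t\le\pi,
$$
and put $\psi=0$ outside $[-1,1]$. The operator $d/dx=-(\sin t)^{-1}d/dt$ removes at most two powers of $\sin t$. Bernstein's inequality for trigonometric polynomials therefore gives
$$
|\psi^{(l)}(\cos t)|\lesssim N^l\sin^{2s+1-2l}t,\qquad l\le s.
$$
Thus $\psi\in C^s(\mathbb R)$. Also $\int\psi^2\gtrsim1$. For $\epsilon$ a sufficiently small constant multiple of $N^{-s}$, with $\epsilon\le1/8$, the curves
$$
G_\pm(u)=u\pm\epsilon\psi(8u-4)
$$
belong to $\mathcal G_s$ and satisfy $\|G_+-G_-\|\gtrsim N^{-s}$.

Let $f=1_{\Omega_{G_+}}-1_{\Omega_{G_-}}$. It is supported in $[1/4,3/4]^2$. We claim that it annihilates all polynomials of total degree at most $J$.

Use the basis $(8u-4)^i(y+u-1)^j$, $i+j\le J$. Integration over $y$ gives zero when $j+1$ is even. When $l=j+1$ is odd, it gives a multiple of
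$$
\int_{-1}^1x^i\psi(x)^l\,dx=\int_0^\pi\cos^i(t)\,\sin^{(2s+1)l+1}(t)\,\cos^l(Nt)\,dt .
$$
The power of the sine is even. The first two factors therefore form a cosine polynomial of degree at most $(2s+1)(J+1)+1<N$. The last factor contains only odd multiples of the frequency $N$. The integral vanishes, which proves the claim.

*Step 4: indistinguishability.* Expand $e^{-au-cy}$ about $(1/2,1/2)$. The total variation distance for one subject is
$$
\Big|\iint f\,ac\,e^{-au-cy}\Big|\le ac\,e^{-\lambda/2}\sum_{l>J}\frac{(\lambda/4)^l}{l!}\le\lambda^2e^{-\lambda/8}(2/3)^J\lesssim(2/3)^J .
$$
Since $n(2/3)^J\to0$, the distance between the laws of the two samples tends to zero. Le Cam's two-point bound gives a risk $\gtrsim N^{-s}\gtrsim(\log n)^{-s}$. ∎

## S.5 Proof of Theorem 3

*Step 1: upper bounds.* Part (a) follows from (S5) and Lemmas 2 and 5(b).

Under the null hypothesis, $T_n\le D_n(\theta)\le U_n$. For every $\theta\in\Theta^*$, Lemma 5(b) gives $T_n\ge C^{-1}\delta(G)^2-U_n$. Part (b) follows from Lemma 2 and Markov's inequality, choosing first $A_1$ and then $A_2$ large.

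*Step 2: an alternative.* Let $r=\max(s,k)+1$, and let $\chi_0\ne0$ be smooth with compact support in $(1/4,3/4)$. For small $\epsilon>0$, put $N=\epsilon^{-1/r}$ and
$$
\varphi(u)=N^{-r}\frac{d^r}{du^r}\{\chi_0(u)\sin(Nu)\},\qquad G=\mathrm{id}+\epsilon\varphi .
$$
Then $\varphi$ is uniformly bounded and $\|\varphi\|\gtrsim1$. Also $|\epsilon\varphi^{(l)}|\lesssim1/N$ for $l\le s$, so $G\in\mathcal G_s$. Integration by parts shows that $\varphi$ is orthogonal to polynomials of degree at most $k$. Hence $\delta(G)\gtrsim\epsilon$.

*Step 3: divergence from the identity.* Use the reduction in Step 2 of Section S.4, and put
$$
I=\int_{1/4}^{3/4}ae^{-au-c(1-u)}\,du\le\lambda e^{-\lambda/4}.
$$
Under $\mathrm{id}$, we have $p_{12}\ge I$ and
$$
p_{13}=\int_0^1ae^{-au-c(1-u)}\{e^{c(1-u)}-1\}\,du\ge cI/4 .
$$
Replacing $\mathrm{id}$ by $G$ leaves $p_{11}$ unchanged and changes $p_{12}$ by
$$
\Xi=\int_0^1ae^{-au-c(1-u)}\{e^{c\epsilon\varphi(u)}-1\}\,du .
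$$
After $r$ integrations by parts, the term linear in $\varphi$ is $\lesssim c\,\epsilon N^{-r}\lambda^rI=c\,\epsilon^2\lambda^rI$ in modulus. For small $\epsilon$, the remainder is $\lesssim c^2\epsilon^2e^{\lambda/16}I$. Therefore $|\Xi|\lesssim\epsilon^2c\,e^{\lambda/10}I$.

The chi-squared divergence for one subject is
$$
\Xi^2\Big(\frac1{p_{12}}+\frac1{p_{13}}\Big)\lesssim\epsilon^4(c^2+c)\,e^{\lambda/5}I\lesssim\epsilon^4,
$$
uniformly in $a$ and $c$. For $n$ subjects it is at most $(1+C\epsilon^4)^n-1$. Taking $\epsilon$ to be a sufficiently small constant multiple of $n^{-1/4}$ makes the total variation distance at most $\varepsilon$. This proves (c). ∎
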